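# Inference on the Wrong Pools: Treatment Variant Aggregation without a Minimal Effect Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment variant aggregation (TVA) pools the policies in a factorial experiment and estimates the pooled effects from the same data. Its confidence intervals are justified by assuming that effects are large enough for the right pools to be selected. We ask whether the intervals remain valid, for the average effect in the selected pool, when the wrong pools are selected. We study a balanced design with Gaussian errors of known variance, $M$ arms and $K$ policies, and leave the effects unrestricted. The answer depends on the number of corners a pool has in the Hasse diagram. With $M$ fixed, $K$ growing and a nonrandom penalty, a pool's uncorrected estimate is asymptotically normal, uniformly over effects, if its corner count falls below the square root of its size by a suitable power of $\log K$. With $M\ge3$ and the penalties used in TVA's theory, uniform normality for pools of at least $K/3$ policies holds if and only if the expected number of selected marginal effects is restricted to $o(\sqrt{K/\log K})$. A randomized version of TVA gives finite-sample valid intervals for every pool, including the winner. It raises the variance for a pool of $m$ policies by a fraction $O(m^{-1/M})$, whereas sample splitting raises it by a constant fraction. No scheme whose selection and estimation statistics are unbiased and uncorrelated has a better worst-case rate at the same selection precision.

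## 1. Introduction

A government that tests many bundles of interventions needs both a recommendation and an honest statement of how well the recommended bundle works. Banerjee et al. (2025) develop *treatment variant aggregation* (TVA) for this purpose. They write each policy's effect as a sum of marginal effects of dosage increments, and select the nonzero marginal effects with a preconditioned LASSO. Policies that the selected marginal effects do not distinguish are pooled. The pooled effects are estimated by OLS, and the largest is adjusted for the winner's curse using Andrews, Kitagawa and McCloskey (2024).

The last two steps treat the pools as if they had been fixed in advance. The justification is a "beta-min" assumption: each marginal effect is either zero or bounded away from zero, so the correct pools are found with probability tending to one. This is hard to defend when dosages are finely graded, since a small increment in a subsidy may well have a small effect. Without it the selected pools remain random, and inference that ignores selection is in general not uniformly valid (Leeb and Pötscher, 2005). Banerjee et al. make no claim about this case. Yet their simulated estimates look normal around the average effect of the selected pool even at sample sizes where selection sometimes fails.

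We therefore ask: when TVA selects the wrong pools, is its inference on those pools still right?

The reason it might be is easiest to see with two arms. Let $Y_{[a,b]}$ be the mean outcome at dosages $[a,b]$. Away from the lowest dosages, the estimated marginal effect is
$$
\hat\alpha_{[a,b]}=Y_{[a,b]}-Y_{[a-1,b]}-Y_{[a,b-1]}+Y_{[a-1,b-1]}.
$$
Its covariance with a pool's mean is proportional to the signed count of these four policies in the pool. The count is zero inside the pool, outside it, and along any straight edge. It is nonzero only at a *corner*. The mean of an interior rectangle of 100 policies is thus correlated with four estimated marginal effects, and each correlation is $\pm1/20$. Selection and estimation use the same observations but nearly orthogonal features of them. The difficulty is that the data also choose where the corners are.

We work with a balanced design, Gaussian errors of known variance, $M$ arms and $K$ policies. We obtain three results.

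First, for any nonrandom penalty, we bound the total variation distance between the actual law of the pooled estimates and the law they would have if the pools were fixed. For pools of at least $m$ policies the distance is at most of order $(1+s)\sqrt{\log K/m}$, where $s$ is the expected number of selected marginal effects (Proposition 2.1). A second bound involves only the reported pools' corner counts and sizes, at the cost of more logarithms (Proposition 2.2). Both hold for every vector of effects, with constants depending on $M$. Both carry over to the winner's curse adjustment when the winning pool and the control pool are among those reported.

Second, these conditions cannot be substantially weakened when $M\ge3$ and the penalty is as large as TVA's theory requires (Proposition 2.3). A pool holding a third of all policies can be overestimated by any given number of standard errors. This happens once $s$ is of order $\sqrt{K/\log K}$, or once the corner count is of the order of the square root of the pool's size.

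Third, a small change to TVA removes the problem. We add independent noise to each marginal effect before selection, and subtract the noise at a pool's corners from its estimate. The corrected estimates are exactly normal given the selection (Proposition 3.1). The proportional increase in variance is at most a multiple of corners divided by size. TVA's pooling rules force a pool of $m$ policies to have $O(m^{1-1/M})$ corners, so the cost vanishes for large pools of any shape. The rate is optimal among schemes based on unbiased, uncorrelated statistics (Proposition 3.2).

The closest antecedent of the first result is Zhao, Witten and Shojaie (2021). They justify uncorrected intervals after the LASSO under conditions that make the selected set nonrandom with high probability. Our bounds allow every particular selection to have vanishing probability. Other approaches change the intervals, either by widening them (Berk et al., 2013; Zrnic and Fithian, 2024) or by conditioning on the selection (Lee et al., 2016), which can make their expected length infinite (Kivaranovic and Leeb, 2021). Bontemps, Bachoc and Neuvial (2025) construct post-selection intervals for averages over selected regions. Neufeld, Perry and Witten (2026) survey the conditional methods.

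Adding and subtracting Gaussian noise is a known device (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025), as is tailoring the noise covariance to OLS coefficients (Li and Fithian, 2021). In its standard form the noise has the covariance structure of the data, and every variance is inflated by the same constant. What is new here is that noise placed on the marginal effects makes the inflation vanish, at an optimal rate.

## 2. Inference after Treatment Variant Aggregation

This section studies TVA with no correction for the selection of pools.

### 2.1. Overview and Setup

There are $M\ge2$ arms, each with dosages $0,1,\dots,r$, where $r\ge2$. A policy is a vector $k\in\{0,\dots,r\}^M$, so there are $K=(r+1)^M$ policies, and $k=0$ is the control. The *profile* of $k$ is its set of active arms. We write $j\preceq k$ if $j=0$, or if $j$ and $k$ have the same profile and $j\le k$ in every arm.

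Throughout, $C_M$ is a positive constant that depends only on $M$ and may change from line to line. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

#### 2.1.1. Marginal Effects and Selection

Let $\beta_k$ be the mean outcome under policy $k$. The marginal effects $\alpha$ are defined by $\beta_k=\sum_{j\preceq k}\alpha_j$. For $j\neq0$, let $I(j)=\{i:j_i\ge2\}$. Inverting gives
$$
\alpha_j=(D\beta)_j:=
\begin{cases}
\sum_{T\subseteq I(j)}(-1)^{|T|}\,\beta_{j-1_T} & \text{if } I(j)\ne\emptyset,\\[2pt]
\beta_j-\beta_0 & \text{if } I(j)=\emptyset.
\end{cases}
\tag{2.1}
$$
The matrix $D$ has full row rank. We call the set of policies appearing in (2.1) the *stencil* of $j$. It has $c_j\le 2^M$ members, half with each sign. Let $d_j$ be row $j$ of $D$ divided by $\sqrt{c_j}$, which is a unit vector.

**Assumption 1** (Balanced Gaussian design). *Each policy is assigned to $n/K$ units. The errors are independent $N(0,\sigma^2)$, with $\sigma$ known.*

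The vector of sample means is then $Y=\beta+\tau\xi$, where $\tau=\sigma\sqrt{K/n}$ and $\xi\sim N(0,I_K)$. The $t$-statistic of the $j$th marginal effect is
$$
t_j=a_j+g_j,\qquad a_j=\langle d_j,\beta\rangle/\tau,\qquad g_j=\langle d_j,\xi\rangle .
$$

**Assumption 2** (Nonrandom penalty). *The selected support is $\hat S=\{j\ne0:|t_j|>\lambda_j\}$, for nonrandom thresholds $\lambda_j\ge1$.*

Gaussian homoskedastic errors are also assumed by Banerjee et al., and Remark 1 relaxes normality. Assumption 2 describes the estimator in their theory. The Puffer transformation of Jia and Rohe (2015) makes the design orthonormal, so the LASSO soft-thresholds the OLS coefficients (Rohe, 2014). A penalty $\lambda$ corresponds to $\lambda_j=\lambda/(2\tau\sqrt{c_j})$, and the growth and penalty conditions of Banerjee et al. imply $\min_j\lambda_j^2/\log K\to\infty$. We assume nothing about $\beta$.

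#### 2.1.2. Pools and Their Corners

Given a support $S$, TVA pools $k$ and $k'$ when
$$
\{j\in S:j\preceq k\}=\{j\in S:j\preceq k'\}.
$$
Let $\Pi(S)$ be the resulting partition. The policies for which this set is empty form the *control pool* $A_0$, which consists of the control and the pruned policies. A *pool* is any member of any $\Pi(S)$.

For a pool $A$, let $\hat\eta_A$ and $\eta_A$ be the averages of $Y$ and $\beta$ over $A$. The pooled regression estimates $\eta_A-\eta_{A_0}$ by $\hat\eta_A-\hat\eta_{A_0}$. This is the estimand that Banerjee et al. define for a possibly misspecified pooling. It is the effect of drawing a policy at random from $A$ rather than from $A_0$. The standardized error of a pool is
$$
Z_A=\sqrt{|A|}\,(\hat\eta_A-\eta_A)/\tau=\langle u_A,\xi\rangle,\qquad u_A=1_A/\sqrt{|A|}.
$$

We define the *corner count* of $A$ as
$$
\kappa(A)=\|D1_A\|_1 .
$$
An arbitrary set of policies can have a corner count proportional to its size, as a checkerboard does. A pool cannot.

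**Lemma 1.** *Every pool satisfies $\kappa(A)\le (M+1)4^M|A|^{1-1/M}$. A pool that is a product of dosage intervals within one profile other than the control satisfies $\kappa(A)\le2^M$.*

Proofs are collected in Appendix A.

### 2.2. Uniform Normality of the TVA Estimator

Some pools will be too small for uncorrected inference. We therefore let the researcher fix a *reporting rule*, which assigns to each support $S$ a family $\mathcal A(S)\subseteq\Pi(S)$. For example, she may report all pools above a given size.

To measure the effect of selection, we keep the selected support and redraw the noise in the reported estimates. Let $\zeta$ be an independent copy of $\xi$, and set
$$
H_S=\sum_{A\in\mathcal A(S)}u_Au_A',\qquad \xi^*=(I-H_{\hat S})\xi+H_{\hat S}\zeta .
$$
The *distortion* $\Delta$ is the total variation distance between the laws of $(\hat S,\xi)$ and $(\hat S,\xi^*)$. Under the second law, the reported errors $Z_A$ are independent standard normals, conditional on the support and on the rest of the noise. Any probability calculated on that premise is therefore correct to within $\Delta$.

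Our first bound uses the total density of the $t$-statistics at their thresholds,
$$
\Psi=\sum_{j\neq0}\big[\phi(\lambda_j-a_j)+\phi(\lambda_j+a_j)\big].
$$

**Proposition 2.1.** *Under Assumptions 1 and 2, suppose that every reported pool has at least $m$ policies. Then for every $\beta$,*
$$
\Delta\le \frac{2^{M/2}\,\Psi}{\sqrt m}\le \frac{2^{M/2}\big(1+\sqrt{2\log K}\big)\big(1+\mathrm E|\hat S|\big)}{\sqrt m}.
$$

The assumptions of Banerjee et al. keep every $a_j$ far from $\pm\lambda_j$, so that $2^{M/2}\Psi\to0$. Taking $m=1$ then recovers their normality conclusion in our design. The proposition also gives a second route to normality. Many selection decisions may be coin flips, provided that the pools are large.

The next bound does not involve the size of the support.

**Proposition 2.2.** *Under Assumptions 1 and 2, for every reporting rule and every $\beta$,*
$$
\Delta\le C_M(\log K)^{(M+3)/2}\;\mathrm E\Bigg[\sum_{A\in\mathcal A(\hat S)}\frac{\kappa(A)}{\sqrt{|A|}}\Bigg]+\frac{C_M}{K}.
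$$

The researcher observes the sum in brackets and can keep it small through her reporting rule. She then has a guarantee that is uniform over all $\beta\in\mathbb R^K$. For instance, with $M$ fixed and $K\to\infty$, a single rectangular pool needs no correction if its size is of larger order than $(\log K)^{M+3}$. This holds whatever is selected elsewhere in the design.

### 2.3. The Effect of the Best Policy

The *winner* is the pool $A\ne A_0$ with the largest $\hat\eta_A$. We recall the hybrid interval of Andrews, Kitagawa and McCloskey (2024), at levels $0<\delta'<\delta<1$.

Treat the partition as fixed. Let $V_A$ be the standardized error of $\hat\eta_A-\hat\eta_{A_0}$, and let $\bar z$ be the $1-\delta'$ quantile of $\max_A|V_A|$. The interval consists of the values of the winner's effect that lie within $\bar z$ standard errors of its estimate and that pass an equal-tailed truncated normal test at level $(\delta-\delta')/(1-\delta')$. The test conditions on three things: the identity of the winner, the event that its $|V_A|$ is at most $\bar z$, and the part of the other estimates that is uncorrelated with its estimate. Coverage is at least $1-\delta$ when the estimates are jointly normal with a known, positive definite covariance matrix.

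**Corollary 1.** *Under Assumptions 1 and 2, for every reporting rule and every $\beta$, each of the following events has probability at most $\delta+\Delta$.*

1. *A pool $\hat A$, chosen as a function of $\hat S$, is reported and the usual $1-\delta$ interval misses $\eta_{\hat A}$.*
2. *The winner and the control pool are both reported and the hybrid interval misses the winner's effect.*

In the second statement all pools compete to be the winner, including those that are not reported.

### 2.4. When Normality Fails

Each borderline marginal effect that is selected can cut a notch out of a pool, and the noise that caused the selection shifts the pool's total slightly. These shifts can all have the same sign. They then grow like the number of notches, while the standard deviation of the total grows like the square root of the pool's size. With three or more arms there is room for the shifts to dominate.

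**Proposition 2.3.** *Under Assumptions 1 and 2, fix $M\ge3$ and $B>0$. Let $r\to\infty$, with $\lambda_j\ge\sqrt{3\log K}$ for all $j$. Let $\hat A$ be the selected pool containing $[1,\dots,1]$. There are two sequences of $\beta$, along each of which $\mathrm P(|\hat A|\ge K/3)\to1$ and*
$$
\limsup \mathrm P(Z_{\hat A}\le x)\le\Phi(x-B)\quad\text{for all }x.
$$

1. *Along the first, $\mathrm E|\hat S|\le C_MB\sqrt{K/\log K}$ for all large $r$.*
2. *Along the second, $\kappa(\hat A)\le C_MB\,|\hat A|^{1/2}$ with probability tending to one.*

With $B=4$, a nominal 95% interval has limiting coverage below 3%. Part 2 shows that Proposition 2.2 is sharp up to logarithms.

Part 1 and Proposition 2.1 together identify the exact order of the threshold. Keep the conditions of Proposition 2.3 and report the pools with at least $K/3$ policies. Then for any sequence $s\ge1$,
$$
\sup_{\beta:\ \mathrm E|\hat S|\le s}\Delta\to0\quad\Longleftrightarrow\quad s=o\big(\sqrt{K/\log K}\big).
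\tag{2.2}
$$
Sufficiency is Proposition 2.1. For necessity, suppose that $s/\sqrt{K/\log K}$ stays above a positive constant along a subsequence. Part 1 with a small enough $B$ then gives $\liminf\Delta\ge\frac12-\Phi(-B)>0$ along that subsequence.

## 3. Exact Inference by Perturbing the Marginal Effects

Section 2 leaves out pools that are small or have many corners. We now modify TVA so that all pools are covered in finite samples.

### 3.1. The Procedure

For a set of policies $A$, let $\nu(A)$ be the vector with entries $\nu_j(A)=\langle d_j,1_A\rangle$. It vanishes except at the corners of $A$.

> **Algorithm 1: Perturbed Treatment Variant Aggregation**
>
> 1. Fix $\gamma>0$. Draw $\omega\sim N(0,I_{K-1})$ independently of the data, and set $\tilde t=t+\gamma\omega$.
> 2. Choose a support $\tilde S$ using only $\tilde t$, for example by thresholding, and form $\Pi(\tilde S)$.
> 3. For each pool, compute $\displaystyle\tilde\eta_A=\hat\eta_A-\frac{\tau}{\gamma|A|}\langle\nu(A),\omega\rangle$.
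> 4. Select the winner and compute the hybrid interval from the contrasts $\tilde\eta_A-\tilde\eta_{A_0}$, using the covariances (3.1).

**Proposition 3.1.** *Under Assumption 1, for every $\beta$ and conditional on $\tilde t$, the estimates $(\tilde\eta_A)_{A\in\Pi(\tilde S)}$ are jointly normal, with means $\eta_A$ and covariances*
$$
\mathrm{Cov}(\tilde\eta_A,\tilde\eta_{A'})=\tau^2\left[\frac{1\{A=A'\}}{|A|}+\frac{\langle\nu(A),\nu(A')\rangle}{\gamma^2|A||A'|}\right].
\tag{3.1}
$$
*Hence the interval in Step 4 has conditional coverage at least $1-\delta$. For every pool,*
$$
\frac{\mathrm{Var}(\tilde\eta_A)}{\tau^2/|A|}\le1+\frac{\kappa(A)}{2\gamma^2|A|}\le1+\frac{C_M}{\gamma^2|A|^{1/M}}.
\tag{3.2}
$$

Step 2 may use any rule. The researcher can run backward elimination or try several penalties, as long as she looks only at $\tilde t$.

The natural comparison is with sample splitting. Each $\tilde t_j$ estimates $a_j$ as precisely as a share $1/(1+\gamma^2)$ of the sample would. Giving that share to selection and the rest to estimation multiplies the variance of every pooled estimate by $1+\gamma^{-2}$. Standard Gaussian data fission gives the same factor. Under either method, a small loss in selection forces a large loss in estimation.

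Algorithm 1 escapes this trade-off for large pools. Take $\gamma^2=m^{-1/(2M)}$. Then the variances of the selection statistics, and those of all pools with at least $m$ policies, are within a factor $1+C_Mm^{-1/(2M)}$ of their full-sample values. For very small pools Algorithm 1 can be less precise than splitting, and (3.1) shows when.

### 3.2. Optimality of the Rate

Sample splitting, Gaussian data fission and Algorithm 1 each provide unbiased statistics for selection, together with unbiased pooled estimates that are uncorrelated with them. No scheme of this kind improves the exponent in (3.2).

**Proposition 3.2.** *Under Assumption 1, let $\check t_j$, for $j\neq0$, and $\check\eta_A$, for every pool $A$, be possibly randomized estimators. Suppose that they have finite variance and are unbiased for $a_j$ and $\eta_A$ at every $\beta$. Suppose also that, at some $\beta$,*
$$
\mathrm{Var}(\check t_j)\le1+\gamma^2\quad\text{and}\quad\mathrm{Cov}(\check t_j,\check\eta_A)=0\qquad\text{for all }j\text{ and }A .
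$$
*Then for every even $\ell$ with $4\le\ell\le r$, there is a pool with $\ell^M/2\le|A|\le\ell^M$ for which, at that $\beta$,*
$$
\frac{\mathrm{Var}(\check\eta_A)}{\tau^2/|A|}\ge1+\frac{1}{C_M\,\gamma^2|A|^{1/M}}.
$$

**Remark 1.** Suppose that the errors are i.i.d. from a fixed distribution with mean zero, known variance, a finite fourth moment, and finite relative entropy with respect to the normal. A standardized mean of $N$ such errors has relative entropy $O(1/N)$ with respect to the standard normal (Bobkov, Chistyakov and Götze, 2014). Summing over the $K$ policies and applying Pinsker's inequality, the law of $Y$ is within $O(K/\sqrt n)$ of its Gaussian counterpart in total variation. The unconditional coverage statements of Corollary 1 and Proposition 3.1 therefore hold up to this additional error. The error vanishes when $K=o(\sqrt n)$, which the growth condition of Banerjee et al. implies.

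## 4. An Illustration from the Haryana Design

The immunization experiment of Banerjee et al. has 75 policies, too few for the large-pool bounds of Section 2 to be informative. Formula (3.1) is exact at any size, so we evaluate it on the shapes of their two recommended pools.

The most effective pool combines information hubs with either level of sloped incentive and either level of reminders. It is the set $\{1\}\times\{1,2\}\times\{1,2\}$ in its profile. It has corners at $[1,1,1]$ and $[2,1,1]$, each with a stencil of size two, so $\|\nu\|^2=1$. The most cost-effective pool is an entire profile of four policies. It has one corner, and $\|\nu\|^2=1/2$.

**Table 1.** Variance of a pool's estimated mean, relative to a prespecified pool estimated on the full sample.

| Selection precision, as a share of the sample | Sample splitting or standard fission | Algorithm 1: most effective pool | Algorithm 1: most cost-effective pool |
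|---|---|---|---|
| 50% ($\gamma^2=1$) | 2 | 1.25 | 1.125 |
| 80% ($\gamma^2=1/4$) | 5 | 2 | 1.5 |

In the first row, splitting lengthens the usual interval by 41%, while Algorithm 1 lengthens it by 12% and 6%. These figures assume a balanced design with independent errors. They are not a reanalysis of the experiment, which was clustered and unequally allocated.

## 5. Conclusion

In a balanced Gaussian design, inference after TVA does not require selecting the right pools. TVA selects on local differences and estimates broad averages, and the two are correlated only at corners. Uncorrected inference is valid when a pool's corners are few relative to the square root of its size. Exact inference is nearly free when they are few relative to the size itself, which holds for every large pool when the number of arms is fixed.

The results have limits. They concern a pool's average effect, which need not equal the effect of its cheapest member when the pooling is wrong. The constants grow quickly with $M$. We have not determined the best power of $\log K$ in Proposition 2.2, or the analogue of (2.2) for two arms. Clustered assignment also remains to be studied, since it can correlate a pooled estimate with marginal effects away from the corners.

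## Appendix A. Proofs

### A.1. Corners

**Proof of Lemma 1.** Identify a profile that has $p\ge1$ active arms with $\{1,\dots,r\}^p\subset\mathbb Z^p$, and write $\partial_if(k)=f(k)-f(k-e_i)$. Let $A$ be a subset of the profile, and extend $1_A$ by zero to $\mathbb Z^p$. By (2.1), $D1_A$ equals $\partial_1\cdots\partial_p1_A$ on this profile and vanishes on the others. For a product of intervals, this function is $\pm1$ at $2^p$ points and zero elsewhere, which gives the second claim.

Next let $E\subset\mathbb N_0^p$ be finite, nonempty and closed downward. Put $f=\partial_1\cdots\partial_p1_E$ and $\ell=\lfloor|E|^{1/p}\rfloor\ge|E|^{1/p}/2$.

On $\{k_i\ge\ell\}$, the function $\partial_i1_E$ is nonzero only just past the end of a line of $E$ in direction $i$ with at least $\ell$ points. There are at most $|E|/\ell$ such lines. Each remaining difference acts within the slices on which $k_i$ is constant, and at most doubles the $\ell_1$ norm. Hence $\sum_{k_i\ge\ell}|f(k)|\le2^{p-1}|E|/\ell$.

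On $\{0,\dots,\ell-1\}^p$, the function $\partial_11_E$ has at most $2\ell^{p-1}$ nonzero entries, so $|f|$ sums to at most $2^p\ell^{p-1}$ there. Therefore
$$
\|f\|_1\le p\,2^{p-1}|E|/\ell+2^p\ell^{p-1}\le(p+1)2^p|E|^{1-1/p}\le(M+1)2^M|E|^{1-1/M}.
\tag{A.1}
$$

Now let $A\ne A_0$ be a pool. Let $T$ be the common set of support points below its members, and let $k_*$ be the coordinatewise maximum of $T$. Every $k\in A$ satisfies $k\ge k_*$. If $k_*\le k'\le k$, then the support points below $k'$ are again exactly $T$. So $A-k_*$ is closed downward, and (A.1) applies.

Finally, $A_0$ meets each of the $2^M-1$ nonempty profiles in a set $E$ that is closed downward in that profile. On the profile, $D1_{A_0}$ equals $D1_E$, except that the entry at the lowest policy is reduced by one. If $E\neq\emptyset$, that entry falls from one to zero, and the profile's contribution is bounded by (A.1). If $E=\emptyset$, the contribution is one. Summing over profiles completes the proof. ∎

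### A.2. Uniform Normality

For $b\in\{-\lambda_j,\lambda_j\}$, define
$$
\rho_j(S)=\|H_Sd_j\|\le1,\qquad f_{j,b}(S)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\,\mathrm P\big(\hat S=S,\ |t_j-b|\le\varepsilon\big).
$$
The limit exists because $t$ is a nondegenerate normal vector, so that $\mathrm P(\hat S=S\mid t_j=x)$ has limits as $x$ approaches $b$ from either side. We also have
$$
\sum_Sf_{j,b}(S)=2\phi(b-a_j),\qquad \mathrm P(|t_j-b|\le\varepsilon)\le\varepsilon .
\tag{A.2}
$$

The next lemma adapts the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986) and Ledoux (1994). Here the subspace being rotated depends on the selected support.

**Lemma A.1.** $\displaystyle\Delta\le\sqrt{\pi/8}\,\sum_{j,b,S}\rho_j(S)f_{j,b}(S)$.

*Proof.* Fix $S$, and let $\Omega_S$ be the set of values of $\xi$ at which $S$ is selected. Define
$$
\xi_\theta=(I-H_S)\xi+\cos\theta\,H_S\xi+\sin\theta\,H_S\zeta,\qquad p_S(\theta)=\mathrm P(\xi\in\Omega_S,\ \xi_\theta\notin\Omega_S).
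$$
Each $\xi_\theta$ is standard normal, and $\xi_{\pi/2}=\xi^*$ when $\xi\in\Omega_S$. Thus for any Borel set $E_S$,
$$
\mathrm P(\hat S=S,\ \xi^*\in E_S)\le \mathrm P(\xi_{\pi/2}\in\Omega_S\cap E_S)+p_S(\pi/2)=\mathrm P(\hat S=S,\ \xi\in E_S)+p_S(\pi/2).
$$
Summing over $S$ gives $\Delta\le\sum_Sp_S(\pi/2)$.

The cross-covariance of $\xi_\theta$ and $\xi_{\theta'}$ is $I-H_S+\cos(\theta-\theta')H_S$, so the process $\xi_\theta$ is stationary. Dividing $[0,\pi/2]$ into $N$ equal steps gives $p_S(\pi/2)\le Np_S(\pi/(2N))$. Hence
$$
p_S(\pi/2)\le\frac\pi2\limsup_{\theta\downarrow0}\frac{p_S(\theta)}{\theta}.
\tag{A.3}
$$

Replacing $\xi$ by $\xi_\theta$ changes $t_j$ by
$$
\sin\theta\,\langle H_Sd_j,\zeta\rangle-(1-\cos\theta)\langle H_Sd_j,\xi\rangle .
$$
The second term is at most $\theta^{3/2}$ in absolute value unless $\|\xi\|>\theta^{-1/2}$, an event of probability $o(\theta)$. The first term is a centered normal variable, independent of $\xi$, with standard deviation at most $\theta\rho_j(S)$.

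To leave $\Omega_S$, some $t_j$ must reach one of its thresholds $b$, and the direction in which it must move is determined by $\xi$. So, with $G$ an independent standard normal,
$$
p_S(\theta)\le\sum_{j,b}\mathrm P\big(\hat S=S,\ |t_j-b|\le\theta\rho_j(S)G^++\theta^{3/2}\big)+o(\theta).
$$
Divide by $\theta$ and apply dominated convergence, using (A.2) and $\mathrm EG^+=1/\sqrt{2\pi}$. The limit superior in (A.3) is at most $\sum_{j,b}\rho_j(S)f_{j,b}(S)/\sqrt{2\pi}$, and the lemma follows. ∎

**Proof of Proposition 2.1.** Suppose that a pool $A$ contains $n_A^+$ members of the stencil of $j$ with a positive sign and $n_A^-$ with a negative sign. Each of these counts sums to $c_j/2$ over the partition. Therefore
$$
\rho_j(S)^2=\sum_{A\in\mathcal A(S)}\frac{(n_A^+-n_A^-)^2}{c_j|A|}\le\frac{2(c_j/2)^2}{c_jm}\le\frac{2^{M-1}}m .
$$
Lemma A.1 and (A.2) give $\Delta\le(\sqrt\pi/2)\,2^{M/2}\Psi/\sqrt m$, which implies the first inequality.

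For the second, we use that for every $x$ and every $y\ge0$,
$$
\phi(x)\le(1+y)\bar\Phi(x)+\phi(y).
$$
This is immediate for $x<0$ and for $x\ge y$. For $0\le x<y$ it follows from the Mills ratio bound $\phi(x)\le(1+x)\bar\Phi(x)$. Take $y=\sqrt{2\log K}$ and sum over $x=\lambda_j\pm a_j$. Since $2K\phi(y)<1$, we obtain $\Psi\le(1+y)\mathrm E|\hat S|+1$. ∎

For Proposition 2.2 we must compare the boundary of $\Omega_S$ with its probability. As in Nazarov (2003), we do so by sweeping a face through a region of comparable Gaussian density. The obstacle here is that moving one $t$-statistic typically moves its neighbors across their own thresholds. We avoid it by moving along the indicator of a box whose other corners are far from their thresholds.

**Lemma A.2.** *Let $L=\lceil2\log K\rceil$ and suppose that $r\ge4L$. For all $j$ and $b$, and all weights $w(S)\in[0,1]$,*
$$
\sum_Sw(S)f_{j,b}(S)\le C_M(\log K)^{(M+3)/2}\,\mathrm E\,w(\hat S)+3K^{-2}.
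$$

*Proof.* **Boxes.** For $\ell=1,\dots,L$, define a box $Q_\ell$ in the profile of $j$. Its side in an active arm $i$ is $[j_i,\,j_i+2\ell-1]$ if $j_i\le r/2$, and $[j_i-2\ell,\,j_i-1]$ otherwise. These boxes fit because $r\ge4L$. Let $v_\ell=1_{Q_\ell}/\sqrt{|Q_\ell|}$.

The vector $D1_{Q_\ell}$ is $\pm1$ on a set $U_\ell$ and zero elsewhere. The set $U_\ell$ consists of the points whose $i$th coordinate is $j_i$ or $j_i+2\ell$ in the first case, and $j_i$ or $j_i-2\ell$ in the second. So $j\in U_\ell$, $|U_\ell|\le2^M$, and the sets $U_\ell\setminus\{j\}$ are disjoint. Distinct points of $\bigcup_\ell U_\ell$ differ by at least two in some arm. Their stencils are therefore disjoint, and their $t$-statistics are independent.

**Exceptional events.** Put $h=2^{-M-3}$. Call $\ell$ *clear* if $\big||t_k|-\lambda_k\big|>h$ for every $k\in U_\ell\setminus\{j\}$. Each $\ell$ fails to be clear with probability at most $2^M\cdot2h=1/4$. These events are independent of each other and of $t_j$, so
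$$
\mathrm P(|t_j-b|\le\varepsilon,\ \text{no }\ell\text{ is clear})\le\varepsilon4^{-L}\le\varepsilon K^{-2}.
\tag{A.4}
$$

Put $y=\sqrt{24\log K}$. Write $\langle v_\ell,\xi\rangle=\langle v_\ell,d_j\rangle g_j+G'$, where $G'$ is a centered normal variable, independent of $g_j$, with variance at most one. If $|\langle v_\ell,\xi\rangle|>y$, then $|g_j|>y/2$ or $|G'|>y/2$. Each of these events, intersected with $\{|t_j-b|\le\varepsilon\}$, has probability at most $\varepsilon\exp(-y^2/8)=\varepsilon K^{-3}$. Since $L\le K$,
$$
\mathrm P\big(|t_j-b|\le\varepsilon,\ \max_\ell|\langle v_\ell,\xi\rangle|>y\big)\le2\varepsilon K^{-2}.
\tag{A.5}
$$

**Translation.** Fix $\varepsilon<1$, a support $S$, an index $\ell$, and a side of $b$. Let $F$ be the set of $\xi\in\Omega_S$ at which $\ell$ is clear, $|\langle v_\ell,\xi\rangle|\le y$, and $t_j$ lies on that side with $0<|t_j-b|\le\varepsilon$.

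Choose $v=\pm v_\ell$ so that moving $\xi$ in direction $v$ moves $t_j$ away from $b$. It does so at rate $1/q$, where $q=\sqrt{c_j|Q_\ell|}\le(4L)^{M/2}$. Let $\bar x=\min(h,1/y)$, and consider the translates $F+i\varepsilon qv$ for integers $i$ with $0\le i\varepsilon q\le\bar x$. There are at least $\bar x/(\varepsilon q)$ of them, and they have three properties.

- They are disjoint, because $i\varepsilon<|t_j-b|\le(i+1)\varepsilon$ on the $i$th translate.
- They lie in $\Omega_S$. Only the statistics indexed by $U_\ell$ move, each by at most $h$. Those other than $t_j$ cross no threshold because $\ell$ is clear. The statistic $t_j$ stays on its side of $b$ and within $\varepsilon+h<2\le2\lambda_j$ of it, so it does not reach $-b$.
- Each has probability at least $\exp(-2)\,\mathrm P(F)$. A shift by $xv$ with $0\le x\le\bar x$ multiplies the density at $\xi\in F$ by $\exp(-x\langle v,\xi\rangle-x^2/2)\ge\exp(-2)$.

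It follows that $\mathrm P(F)\le\exp(2)\,\varepsilon q\,\mathrm P(\hat S=S)/\bar x$. Multiply by $w(S)$ and sum over $S$, $\ell$ and the two sides. Add (A.4) and (A.5), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. The coefficient on $\mathrm E\,w(\hat S)$ is at most
$$
2\exp(2)\,L\,(4L)^{M/2}\max(1/h,y)\le C_M(\log K)^{(M+3)/2}.\qquad∎
$$

**Proof of Proposition 2.2.** If $r<4\lceil2\log K\rceil$, then $r$ and hence $K$ are bounded in terms of $M$. The claim then holds by taking $C_M\ge K$.

Otherwise, apply Lemma A.2 with $w=\rho_j$ to each of the fewer than $2K$ pairs $(j,b)$ in Lemma A.1. The result follows from
$$
\sum_j\rho_j(S)\le\sum_{A\in\mathcal A(S)}\sum_j|\langle d_j,u_A\rangle|\le\sum_{A\in\mathcal A(S)}\frac{\kappa(A)}{\sqrt{|A|}}.\qquad∎
$$

**Proof of Corollary 1.** For fixed $\beta$, both events are determined by $(\hat S,\xi)$. It suffices to bound their probabilities by $\delta$ when $\xi$ is replaced by $\xi^*$ and $\hat S$ is kept. This is immediate for the first event.

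For the second, condition on $\hat S=S$ with $A_0\in\mathcal A(S)$, and take $A\in\mathcal A(S)\setminus\{A_0\}$. Then $V_A=\langle w_A,\xi^*\rangle$ for a unit vector $w_A$ in the range of $H_S$. So $V_A$ is standard normal and independent of $\xi^*-V_Aw_A$. The latter vector determines the residual estimates on which the hybrid test conditions. The truncated normal law used by the test is therefore exact at the true effect. Given that $A$ wins and $|V_A|\le\bar z$, the interval misses with probability $(\delta-\delta')/(1-\delta')$.

The reported $V_A$ have the same joint law as they would with a fixed partition. Hence the probability $p$ that the winner is reported and has $|V_A|>\bar z$ is at most $\delta'$. The probability of the event is at most
$$
p+(1-p)\frac{\delta-\delta'}{1-\delta'}\le\delta.\qquad∎
$$

### A.3. Staircase Pools and the Failure of Normality

Propositions 2.3 and 3.2 use the same family of pools. Let $\mathbf 1=[1,\dots,1]$. Take integers $L\ge1$ and $1\le r_0\le r-2L-1$, and define
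$$
J=\Big\{r\mathbf 1-2x:\ x\in\mathbb N_0^M,\ \textstyle\sum_ix_i=L\Big\},\qquad N=|J|=\binom{L+M-1}{M-1}.
$$
For $W\subseteq J$, let $A_W$ be the set of $k\in\{r_0,\dots,r\}^M$ such that $k\ge j$ for no $j\in W$. This is the pool of $r_0\mathbf 1$ in $\Pi(\{r_0\mathbf 1\}\cup W)$.

**Lemma A.3.** *The vectors $(d_j)_{j\in J}$ are orthonormal. For every $W\subseteq J$:*

1. *$\langle d_j,1_{A_W}\rangle=-2^{-M/2}\,1\{j\in W\}$ for all $j\in J$;*
2. *$|A_W|\ge(r-r_0+1)^M/2$;*
3. *$\kappa(A_W)\le1+2^M(2L+1)^{M-1}$.*

*Proof.* The points of $J$ have all coordinates at least two and are congruent modulo two. Their stencils are therefore disjoint and of size $2^M$, which gives orthonormality.

Call $\sum_i(r-k_i)$ the *depth* of $k$. Every point of $J$ has depth $2L$, and every point of the cube $\{r_0,\dots,r\}^M$ with greater depth lies in $A_W$. For $j\in J$, all of the stencil except $j$ therefore lies in $A_W$, and $j$ itself does so exactly when $j\notin W$. The signs on the stencil sum to zero and the sign at $j$ is positive. This proves part 1.

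The reflection $k\mapsto(r+r_0)\mathbf 1-k$ of the cube takes any depth at most $2L$ to a depth at least $M(2L+1)-2L>2L$. This proves part 2.

The whole cube has corner count one. The removed set meets at most $(2L+1)^{M-1}$ lines in the first direction, each in an interval. As in the proof of Lemma 1, its corner count is at most $2^M(2L+1)^{M-1}$. This proves part 3. ∎

**Proof of Proposition 2.3.** Take $r_0=1$ and put $\Psi_0=2^{M/2+1}B\sqrt K$. We choose $L$ and $z\ge0$ in one of two ways.

1. Let $L=\lfloor r/2\rfloor-1$, so that $N$ is of order $K^{1-1/M}$, and let $z$ solve $N\phi(z)=\Psi_0$. Since $M\ge3$, a solution exists for large $r$, and $z^2=(1-2/M+o(1))\log K$.
2. Let $z=0$, and let $L$ be the least integer with $N\phi(0)\ge\Psi_0$. Then $N\phi(0)/\Psi_0\to1$ and $L=O(r^{M/(2M-2)})=o(r)$, so the construction fits for large $r$.

In both cases $N\phi(z)\ge\Psi_0$, $N=o(K)$, and $z\le\sqrt{2\log K}$ for large $r$. Since $D$ has full row rank, we may choose $\beta$ so that
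$$
a_{\mathbf 1}=2\lambda_{\mathbf 1},\qquad a_j=z-\lambda_j\ \text{ for } j\in J,\qquad a_j=0\ \text{ otherwise.}
$$

Let $W=\{j\in J:g_j<-z\}$. The sets $\hat S$ and $\{\mathbf 1\}\cup W$ can differ at $j$ only if $|g_j|\ge\sqrt{3\log K}$. The expected number of such $j$ is at most $K^{-1/2}$. Hence $\hat A=A_W$ with probability tending to one, and $|A_W|\ge r^M/2\ge K/3$ for large $r$.

Condition on $(g_j)_{j\in J}$, which fixes $W$. By Lemma A.3,
$$
Z_{A_W}=\frac{\sum_{j\in W}|g_j|}{\sqrt{2^M|A_W|}}+\left(1-\frac{|W|}{2^M|A_W|}\right)^{1/2}G,
\tag{A.6}
$$
where $G$ is standard normal and independent of $(g_j)_{j\in J}$. The coefficient on $G$ tends to one because $|W|\le N=o(K)$.

The sum $\sum_{j\in W}|g_j|$ has mean $N\phi(z)$ and variance at most
$$
N\big(z\phi(z)+\bar\Phi(z)\big)\le(z+2)N\phi(z).
$$
By Chebyshev's inequality it exceeds $\Psi_0/2$ with probability tending to one. Since $|A_W|\le K$, the first term of (A.6) is then at least $B$. This proves the claim about $Z_{\hat A}$.

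Under the first choice,
$$
\mathrm E|\hat S|\le2+N\bar\Phi(z)\le2+\Psi_0/z\le C_MB\sqrt{K/\log K}
$$
for large $r$. Under the second, Lemma A.3 gives $\kappa(A_W)\le C_MN\le C_MB\,|A_W|^{1/2}$ for large $r$. ∎

### A.4. Exact Inference

**Proof of Proposition 3.1.** Define $\tilde\eta_A$ as in Step 3 for every nonempty set of policies $A$. These variables and $\tilde t$ are jointly normal, and
$$
\mathrm{Cov}(\tilde t_j,\tilde\eta_A)=\frac{\tau\,\nu_j(A)}{|A|}-\gamma\cdot\frac{\tau\,\nu_j(A)}{\gamma|A|}=0 .
$$
The whole family $(\tilde\eta_A)_A$ is therefore independent of $\tilde t$. Conditioning on $\tilde t$ fixes the partition and leaves the law of this family unchanged.

The means are $\eta_A$, and (3.1) follows because $\xi$ and $\omega$ are independent and distinct pools are disjoint. The covariance matrix is known and positive definite, so the coverage result recalled in Section 2.3 applies.

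Finally, $|(D1_A)_j|\le c_j/2$, so
$$
\|\nu(A)\|^2=\sum_j(D1_A)_j^2/c_j\le\kappa(A)/2 .
$$
Together with Lemma 1, this gives (3.2). ∎

**Proof of Proposition 3.2.** Define
$$
E_j=\check t_j-t_j,\qquad F_A=|A|(\check\eta_A-\hat\eta_A)/\tau .
$$
These have mean zero at every $\beta$. Since $Y$ is complete and sufficient, they have mean zero conditional on $Y$. They are therefore uncorrelated with all linear functions of $Y$. At the given $\beta$, it follows that
$$
\mathrm{Var}(E_j)\le\gamma^2,\qquad \mathrm{Cov}(E_j,F_A)=-\nu_j(A),\qquad \frac{\mathrm{Var}(\check\eta_A)}{\tau^2/|A|}=1+\frac{\mathrm{Var}(F_A)}{|A|}.
\tag{A.7}
$$

Use the staircase pools with $L=\ell/2-1$ and $r_0=r-\ell+1$. By Lemma A.3, all of them have between $\ell^M/2$ and $\ell^M$ policies. For $W\subseteq J$, put
$$
E_W=\sum_{j\in W}E_j-\sum_{j\in J\setminus W}E_j .
$$
Lemma A.3 and (A.7) give $\mathrm{Cov}(E_W,F_{A_W})=2^{-M/2}|W|$.

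Now average over all $2^N$ subsets $W$, writing a bar for the average. The average of $|W|$ is $N/2$. The cross terms in $\mathrm{Var}(E_W)$ cancel, so $\overline{\mathrm{Var}(E_W)}\le N\gamma^2$. By the Cauchy–Schwarz inequality,
$$
\big(2^{-M/2}N/2\big)^2\le N\gamma^2\;\overline{\mathrm{Var}(F_{A_W})}.
$$
Some $W$ therefore has $\mathrm{Var}(F_{A_W})\ge N/(2^{M+2}\gamma^2)$. Since
$$
N\ge\frac{(\ell/2)^{M-1}}{(M-1)!}\ge\frac{|A_W|^{1-1/M}}{2^{M-1}(M-1)!},
$$
the last identity in (A.7) completes the proof. ∎
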